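# A RANDOMIZED NON-MONOTONE QUASI-NEWTON METHOD FOR STRONGLY CONVEX SET OPTIMIZATION: QUASI-POLYNOMIAL ORACLE COMPLEXITY UNDER A FIXED DOMINANCE TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set optimization under the lower set less relation when the objective consists of $p$ strongly convex vector-valued functions with Lipschitz Jacobians. The task is to find an $\varepsilon$-stationary point whose image is at least as good as the initial image, up to a tolerance $\eta$. We propose a BFGS method whose non-monotone line search uses randomly shifted reference values. For fixed $\eta>0$ and a fixed bound on the normalized gradients, it stops with high probability within $p^{O(\log^3p)}L^4\log(3L/\varepsilon)$ iterations, where $L$ is the condition number. We also prove lower bounds for all randomized first-order algorithms, with at least two criteria, $L$ polynomial in $p$, and $\varepsilon=2^{-p}$. For a small fixed tolerance, $p^{\Omega(\sqrt{\log p/\log\log p})}$ oracle calls are necessary. With zero tolerance, and hence for every monotone method, $2^{\Omega(\sqrt p)}$ calls are necessary.

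**Keywords.** BFGS update; Non-monotone line search; Oracle complexity; Random shifts; Set optimization.

**2020 MSC.** 90C53, 90C29, 90C60, 49J53.

## 1. Introduction

In set optimization, the values of a map $\mathscr F:\mathbb R^n\rightrightarrows\mathbb R^m$ are compared as whole sets by means of an ordering cone $K$ [13]. For maps with finitely many values at each point, Bouza et al. [4] developed a steepest descent method. Ghosh et al. [7, 8] followed with Newton and quasi-Newton methods. These methods are monotone: each image is at least as good as the preceding one.

Recently, Anshika et al. [2] combined BFGS updates with the non-monotone rules of Grippo et al. [9], Zhang and Hager [20], and Ou and Liu [18]. For such rules in multiobjective optimization, see [17]. The experiments in [2] favor the non-monotone methods. The accompanying analysis is asymptotic, however, and assumes uniform eigenvalue bounds on the BFGS matrices. It leaves open whether giving up monotonicity provably lowers the cost of solving the problem, and which reference values achieve this.

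To pose the question, one must retain the purpose of a descent method. In the strongly convex case, some weakly minimal solution can be found by minimizing a fixed linear scalarization of each of the $p$ functions. That solution may be far worse than the initial point $z_0$ for most elements of $\mathscr F(z_0)$. We therefore ask for an approximately stationary point $z$ satisfying
$$\mathscr F(z)\preceq^l\mathscr F(z_0)+\eta e,$$
where $e\in\operatorname{int}(K)$ and $\eta\ge0$. Monotone methods satisfy this with $\eta=0$.

We consider the problem
$$\preceq^l\text{-}\min_{z\in\mathbb R^n}\mathscr F(z),\qquad \mathscr F(z):=\{f^1(z),\dots,f^p(z)\},\quad p\ge2.\tag{SOP}$$
Let $W:=\{w\in K^*:w^\top e=1\}$, where $K^*$ is the dual cone, and let $U:=\{z:\|z-z_0\|\le3\}$.

**Assumption 1.1.** There are $L,\Gamma\ge1$ such that, for all $i$ and all $w\in W$, the function $w^\top f^i$ is $1$-strongly convex with an $L$-Lipschitz gradient. The norm of this gradient is at most $1$ at $z_0$ and at most $\Gamma$ on $U$.

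Any problem with strongly $K$-convex functions and Lipschitz Jacobians can be rescaled to this form. Then $L$ is its condition number, and $\Gamma=1+3L$ is always admissible. Under this assumption, our contributions are the following.

- We give a non-monotone BFGS method with random reference values. For fixed $\Gamma$ and $\eta>0$, its complexity is, with high probability, quasi-polynomial in $p$, polynomial in $L$, and logarithmic in $1/\varepsilon$ (Theorem 5.1). The bound is independent of $n$, $m$ and $K$. No regularity of limit points or boundedness of the matrices is assumed.
- For $m\ge2$ and $\eta\le10^{-3}$, no randomized first-order algorithm has complexity polynomial in $p$, $n$, $L$ and $\log(1/\varepsilon)$, even with $\Gamma=13$. A quasi-polynomial cost is unavoidable (Theorem 6.1(ii)).
- On the same class, zero tolerance costs $2^{\Omega(\sqrt p)}$ calls (Theorem 6.1(i)). Thus, for fixed $\eta>0$, the proposed method is superpolynomially faster in the worst case than every monotone first-order method.

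The speed-up has a simple source. After the random shifts, only polylogarithmically many reference values are nearly active at any nearly stationary iterate. This limits the number of convex pieces in which the method can linger.

Several tools come from earlier work. The merit function is a scalarization of the type studied in [11], and the direction is a variable metric minimax step as in [10]. The BFGS estimate uses the potential of Byrd and Nocedal [5]. Exponential shifts and Lemma 5.1 come from graph decomposition [15, 16]. Lemma 5.2 uses Maurey's sampling argument [19]; similar sampling yields quasi-polynomial algorithms for games [14]. The lower bounds use hidden chains, as in [1, 6]. Known lower bounds for smooth stationary points [6, 12, 21] rely on nonconvex functions, whereas all our functions are strongly convex.

Sections 2 and 3 fix the notation and the solution concept. Section 4 states the method, and Section 5 bounds its complexity. Section 6 proves the lower bounds, and Section 7 concludes.

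## 2. Notations and Definitions

We write $[k]:=\{1,\dots,k\}$. The cone $K$ is closed, convex, pointed and solid, and $y\preceq y'$ means $y'-y\in K$. For sets, $A\preceq^lE$ means $E\subseteq A+K$. The Gerstewitz functional is
$$\Omega_e(y):=\min\{t:te\in y+K\}=\max_{w\in W}w^\top y.$$
The gradient of $w^\top f^i$ is $\nabla f^i(z)w$. One *oracle call* returns $f^i(z)$ and $\nabla f^i(z)$ for all $i$ at one point $z$.

**Definition 2.1** ([4]). Let $\operatorname{Min}(\mathscr F(z),K)$ be the set of minimal elements of $\mathscr F(z)$. The partition set at $z$ is
$$P_z:=\prod_{r\in\operatorname{Min}(\mathscr F(z),K)}\{i\in[p]:f^i(z)=r\}.$$

Every element of a finite set lies above a minimal one. We use the standard subdifferential rules for sums and maxima, together with the following facts.

**Propos 2.1** (see [3]). *Let $g$ be a finite convex function on a Euclidean space.*

(i) *If $g$ is $1$-strongly convex with minimizer $\bar z$, and $v\in\partial g(z)$, then*
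$$\|z-\bar z\|\le\|v\|,\qquad \tfrac12\|z-\bar z\|^2\le g(z)-g(\bar z)\le\tfrac12\|v\|^2.$$

(ii) *For $\gamma>0$, the envelope $\tilde g(x):=\min_{x'}\{g(x')+\|x-x'\|^2/(2\gamma)\}$ has a $1/\gamma$-Lipschitz gradient. The minimizer $\hat x$, called the proximal point, is characterized by $(x-\hat x)/\gamma\in\partial g(\hat x)$, and this vector equals $\nabla\tilde g(x)$. If $g$ is $\mu$-strongly convex, then $\tilde g$ is $\mu/(1+\gamma\mu)$-strongly convex.*

## 3. Optimality Conditions

### 3.1. Approximate stationarity

For $a\in P_z$, put
$$\sigma_a(z):=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f^{i}(z)w:\ i\text{ is a component of }a,\ w\in W\}\big),$$
and let $\sigma(z):=\max_{a\in P_z}\sigma_a(z)$. By separation, $\sigma_a(z)>0$ if and only if the functions selected by $a$ have a common descent direction. Hence $\sigma(z)=0$ is exactly the stationarity of [2, 4], which is necessary for weak minimality.

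**Definition 3.1.** A point $z$ is an *$(\varepsilon,\eta)$-solution* if $\sigma(z)\le\varepsilon$ and $\mathscr F(z)\preceq^l\mathscr F(z_0)+\eta e$.

### 3.2. A shifted merit function

Let $r^1,\dots,r^\omega$ be the minimal elements of $\mathscr F(z_0)$, so that $\omega\le p$. For $\eta\in[0,1]$ and shifts $\xi_1,\dots,\xi_\omega\in[0,\eta]$, define
$$g_{j,i}(z):=\Omega_e(f^i(z)-r^j),\qquad h_j:=\min_{i\in[p]}g_{j,i},\qquad \Psi:=\max_{j\in[\omega]}(h_j+\xi_j).$$
Each $g_{j,i}$ is $1$-strongly convex. Its subgradients have norm at most $1$ at $z_0$ and at most $\Gamma$ on $U$. In particular, each $h_j$ is $\Gamma$-Lipschitz on $U$.

**Lemma 3.1.** *The following statements hold.*

(i) *$\Psi(z)\le t$ if and only if $\mathscr F(z)\preceq^l\{r^j+(t-\xi_j)e:j\in[\omega]\}$. In that case, $\mathscr F(z)\preceq^l\mathscr F(z_0)+te$.*

(ii) *$\Psi(z_0)\le\eta$ and $\Psi\ge-\frac12$. Moreover, $\Psi(z)\le1$ implies $z\in U$.*

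*Proof.* Part (i) follows from the definition of $\Omega_e$ and from $\xi_j\ge0$. Since $h_j(z_0)\le0$, we have $\Psi(z_0)\le\eta$.

Fix $w\in W$ and choose $j$ with $w^\top r^j=\min_iw^\top f^i(z_0)$. For every $i$,
$$g_{j,i}(z)\ge w^\top(f^i(z)-f^i(z_0))\ge\tfrac12\|z-z_0\|^2-\|z-z_0\|.$$
The last expression therefore bounds $\Psi(z)$ from below. It is at least $-\frac12$, and it exceeds $1$ outside $U$. □

## 4. A Randomized Non-monotone Quasi-Newton Method

The reference set in Algorithm 1 is a randomly deformed copy of the initial minimal elements. It moves down rigidly as the method proceeds.

---

**Algorithm 1** Random-shift non-monotone quasi-Newton method for (SOP)

**Step 1. Initial data.** Choose $\varepsilon,\eta\in(0,1]$ and $\alpha\in(0,\frac12]$. Compute $r^1,\dots,r^\omega$ and set $\tau:=\eta/\ln(2\omega/\alpha)$.

**Step 2. Initialization.** Draw independent exponential variables $E_1,\dots,E_\omega$ with mean $\tau$. Set $\xi_j:=\min\{E_j,\eta\}$, $B_0:=LI$ and $k:=0$.

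**Step 3. Stopping criterion.** Stop if $\sigma(z_k)\le\varepsilon$. Otherwise choose $a\in P_{z_k}$ with $\sigma_a(z_k)>\varepsilon$. For each $j\in[\omega]$, choose a component $i_j$ of $a$ with $g_{j,i_j}(z_k)=h_j(z_k)$.

**Step 4. Direction.** Let $u_k$ minimize $Q_k(u)+\frac12u^\top B_ku$, where
$$Q_k(u):=\max_{j\in[\omega]}\Big\{\Omega_e\big(f^{i_j}(z_k)+\nabla f^{i_j}(z_k)^\top u-r^j\big)+\xi_j\Big\}.$$
Set $D_k:=\Psi(z_k)-Q_k(u_k)$, and let $\ell_k$ be the Lagrangian (4.1) below.

**Step 5. Step length.** Put $\mathscr C_k:=\{r^j+(\Psi(z_k)-\xi_j)e:j\in[\omega]\}$. Take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that
$$\mathscr F(z_k+t_ku_k)\preceq^l\mathscr C_k-\tfrac12t_kD_ke,$$
and set $z_{k+1}:=z_k+t_ku_k$.

**Step 6. Update.** With $s_k:=z_{k+1}-z_k$ and $y_k:=\nabla\ell_k(z_{k+1})-\nabla\ell_k(z_k)$, set
$$B_{k+1}:=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{s_k^\top y_k}.$$
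Increase $k$ by one and return to Step 3.

---

As in other non-monotone methods, $\mathscr F(z_k)\preceq^l\mathscr C_k$, but $\mathscr F(z_{k+1})\preceq^l\mathscr F(z_k)$ is not required. By Lemma 3.1, Step 5 is equivalent to
$$\Delta_k:=\Psi(z_k)-\Psi(z_{k+1})\ge\tfrac12t_kD_k.$$

### 4.1. Well-definedness

The optimality condition in Step 4 provides weights $\lambda_j\ge0$ with sum one and vectors $w_j\in W$. For
$$\ell_k(z):=\sum_j\lambda_j\big(w_j^\top(f^{i_j}(z)-r^j)+\xi_j\big),\tag{4.1}$$
they satisfy $B_ku_k=-\nabla\ell_k(z_k)$ and
$$w_j^\top\big(f^{i_j}(z_k)+\nabla f^{i_j}(z_k)^\top u_k-r^j\big)+\xi_j=Q_k(u_k)\quad\text{whenever }\lambda_j>0.\tag{4.2}$$
Averaging (4.2) gives
$$D_k=\big(\Psi(z_k)-\ell_k(z_k)\big)+u_k^\top B_ku_k,\tag{4.3}$$
and the term in parentheses is nonnegative. Define
$$q_k:=\frac{u_k^\top B_ku_k}{L\|u_k\|^2},\qquad \rho_k:=\frac{\|B_ku_k\|^2}{L\,u_k^\top B_ku_k}.$$
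The Cauchy–Schwarz inequality gives $q_k\le\rho_k$.

**Lemma 4.1.** *Algorithm 1 is well defined, and $t_k\ge\min\{1,q_k/2\}$. All iterates lie in $U$ and satisfy $\mathscr F(z_k)\preceq^l\mathscr F(z_0)+\eta e$. Moreover, $\sum_k\Delta_k\le\frac32$.*

*Proof.* Suppose that $B_k$ is positive definite. The indices $i_j$ exist because $a$ represents every minimal element of $\mathscr F(z_k)$. Since $\|B_ku_k\|\ge\sigma_a(z_k)>\varepsilon$, we have $u_k\ne0$ and $D_k>0$.

The function $Q_k$ is convex and $Q_k(0)=\Psi(z_k)$. Hence, for $t\in[0,1]$,
$$\Psi(z_k+tu_k)\le Q_k(tu_k)+\tfrac L2t^2\|u_k\|^2\le\Psi(z_k)-tD_k+\tfrac L2t^2\|u_k\|^2.$$
By (4.3), every $t\le\min\{1,q_k\}$ passes the test in Step 5.

The function $\ell_k$ is $1$-strongly convex and $L$-smooth, so
$$s_k^\top y_k\ge\|s_k\|^2,\qquad \|y_k\|^2\le L\,s_k^\top y_k.\tag{4.4}$$
Thus $B_{k+1}$ is positive definite. The remaining claims follow from Lemma 3.1, since $\Psi(z_k)$ decreases. □

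### 4.2. Behavior of the BFGS matrices

Call iteration $k$ *good* if $q_k\ge1/(3L^2)$ and $\rho_k\le4L$.

**Lemma 4.2.** *Of the first $T$ iterations, at least half are good. Together, these $T$ iterations use at most $1+T(4+2\ln L)$ oracle calls. At a good iteration,*
$$\Delta_k\ge\frac{D_k}{12L^2},\quad D_k\ge\frac{\varepsilon^2}{4L^2},\quad \|u_k\|^2\le3LD_k,\quad \Psi(z_k)-\min\ell_k\le2L^2D_k.\tag{4.5}$$

*Proof.* Let $\psi(B):=\operatorname{tr}(B/L)-\ln\det(B/L)-n\ge0$ and $\chi_k:=\rho_k-1-\ln q_k\ge0$. The trace formula for the update, the identity $\det B_{k+1}=\det B_k\cdot s_k^\top y_k/s_k^\top B_ks_k$, and (4.4) give
$$\psi(B_{k+1})\le\psi(B_k)-\chi_k+\ln L.$$
As $\psi(B_0)=0$, we obtain $\sum_{k<T}\chi_k\le T\ln L$.

Therefore $\chi_k\le2\ln L$ for at least half of the indices. For such an index, $\ln(1/q_k)\le1+2\ln L$. Also, $\ln q_k\le\ln\rho_k\le\rho_k/2$ gives $\rho_k\le2+4\ln L\le4L$. The iteration is thus good.

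Iteration $k$ tests at most $2+\max\{0,\log_2(1/q_k)\}\le4+2\chi_k$ step lengths. Summation bounds the number of calls.

At a good iteration, $t_k\ge1/(6L^2)$ and
$$\varepsilon^2<\|\nabla\ell_k(z_k)\|^2\le4L^2u_k^\top B_ku_k,\qquad \|u_k\|^2\le3L\,u_k^\top B_ku_k.$$
Now (4.5) follows from (4.3) and $\ell_k(z_k)-\min\ell_k\le\frac12\|\nabla\ell_k(z_k)\|^2$. □

## 5. Convergence Analysis

### 5.1. Few reference values are nearly active

The first lemma is the order-statistics estimate of [15]. We include its short proof.

**Lemma 5.1.** *Let $c_1,\dots,c_\omega$ be fixed, let $X_j:=c_j+E_j$, and let $s\ge1$ be an integer. The probability that more than $s$ of the $X_j$ lie within $\tau/2$ of their maximum is at most $2^{-s}$.*

*Proof.* We may assume $\omega>s$. Condition on the index set $I$ of the $s$ largest values and on all remaining values. Let $x$ be the largest remaining value.

By the memoryless property, the variables $X_j-\max\{c_j,x\}$, $j\in I$, are conditionally independent exponentials with mean $\tau$. The event in question requires $X_j\le x+\tau/2$ for all $j\in I$. Its conditional probability is at most $(1-\exp(-1/2))^s\le2^{-s}$. □

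Let $\mathscr Z$ be the set of minimizers of all convex combinations of the functions $g_{j,i}$. This set does not depend on the shifts. By Proposition 2.1(i), it lies in the unit ball around $z_0$. Put
$$R:=\lceil256\,\Gamma^4/\tau^2\rceil,\qquad s:=\lceil R\log_2(\omega p)+\log_2(2/\alpha)\rceil.\tag{5.1}$$

**Lemma 5.2.** *With probability at least $1-\alpha$, the following holds simultaneously for all $z\in U$ with $\operatorname{dist}(z,\mathscr Z)\le\tau/(16\Gamma)$:*
$$\big|\{j:h_j(z)+\xi_j\ge\Psi(z)-\tau/4\}\big|\le s.$$

*Proof.* Let $\mathscr Z_R\subseteq\mathscr Z$ consist of the minimizers of averages of $R$ of the functions $g_{j,i}$, with repetitions allowed. Then $|\mathscr Z_R|\le(\omega p)^R$.

Let $\bar z\in\mathscr Z$. Some convex combination of subgradients $v_{j,i}\in\partial g_{j,i}(\bar z)$ vanishes. Draw $R$ independent pairs $(j,i)$ according to its weights. The average of the sampled subgradients has expected squared norm at most $\Gamma^2/R$.

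For some sample, the corresponding average of functions therefore has a subgradient of norm at most $\Gamma/\sqrt R$ at $\bar z$. By Proposition 2.1(i),
$$\operatorname{dist}(\bar z,\mathscr Z_R)\le\Gamma/\sqrt R\le\tau/(16\Gamma).$$

The probability that some $E_j$ exceeds $\eta$ is at most $\omega\exp(-\eta/\tau)=\alpha/2$. Apply Lemma 5.1 with $c_j=h_j(z')$ at each $z'\in\mathscr Z_R$. The total failure probability is at most $(\omega p)^R2^{-s}\le\alpha/2$.

Suppose that neither failure occurs, so that $\xi_j=E_j$ for all $j$. For $z$ as in the statement, choose $z'\in\mathscr Z_R$ within distance $\tau/(8\Gamma)$. Then $|h_j(z)-h_j(z')|\le\tau/8$ for all $j$. An index within $\tau/4$ of the maximum at $z$ is within $\tau/2$ of the maximum at $z'$. There are at most $s$ such indices. □

### 5.2. Complexity of Algorithm 1

Define the *pattern* of iteration $k$ by $S_k:=\{(j,i_j):\lambda_j>0\}$.

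**Lemma 5.3.** *Each pattern occurs at no more than $194L^4\ln(3L/\varepsilon)$ good iterations.*

*Proof.* For a pattern $S$, put $V_S:=\min_z\max_{(j,i)\in S}(g_{j,i}(z)+\xi_j)$. If $S_k=S$, then
$$\min\ell_k\le V_S\le\Psi(z_k).$$
Let $k_1<\dots<k_N$ be good iterations with pattern $S$, where $N\ge2$. Put $\delta_l:=\Psi(z_{k_l})-V_S\ge0$.

By (4.5), $\delta_l\le24L^4\Delta_{k_l}$. In particular, $\delta_1\le36L^4$. Since $\Psi$ decreases along the iterates,
$$\delta_{l+1}\le\delta_l-\Delta_{k_l}\le\Big(1-\frac1{24L^4}\Big)\delta_l.$$
Moreover, $\delta_N\ge0$ gives $\delta_{N-1}\ge\Delta_{k_{N-1}}\ge\varepsilon^2/(48L^4)$. Hence $N\le2+24L^4\ln(1728L^8/\varepsilon^2)$, which implies the claim. □

**Theorem 5.1.** *Under Assumption 1.1, Algorithm 1 always terminates at an $(\varepsilon,\eta)$-solution. For any shifts in $[0,\eta]$, its number $T$ of iterations satisfies*
$$T\le600L^4(\omega p)^{\omega}\ln(3L/\varepsilon).\tag{5.2}$$
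*With probability at least $1-\alpha$, it also satisfies*
$$T\le600L^4(\omega p)^{s}\ln(3L/\varepsilon),\tag{5.3}$$
*with $s$ as in (5.1). In particular, for $\alpha=1/p$, with probability at least $1-1/p$,*
$$T\le p^{O(\Gamma^4\eta^{-2}\ln^3p)}L^4\ln(3L/\varepsilon),$$
*where the implied constant is absolute. The number of oracle calls is at most $1+T(4+2\ln L)$.*

*Proof.* There are at most $(\omega p)^t$ patterns with at most $t$ elements. Taking $t=\omega$ and using Lemmas 4.2 and 5.3 proves termination and (5.2). By Lemma 4.1, the output is an $(\varepsilon,\eta)$-solution.

Now assume the conclusion of Lemma 5.2, and put $D_*:=\tau^2/(32L\Gamma)^2$. By (4.5) and Lemma 4.1, the number of good iterations with $D_k>D_*$ is at most
$$18L^2/D_*\le72L^4R.$$

Consider a good iteration with $D_k\le D_*$. Let $\bar z\in\mathscr Z$ minimize $\bar g:=\sum_j\lambda_j(g_{j,i_j}+\xi_j)$. We have $\bar g\ge\ell_k$ and $\bar g(z_k)\le\Psi(z_k)$. Therefore
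$$\tfrac12\|z_k-\bar z\|^2\le\Psi(z_k)-\min\ell_k\le2L^2D_*,$$
so $\|z_k-\bar z\|\le\tau/(16\Gamma)$.

If $\lambda_j>0$, then (4.2), (4.5) and $\tau\le1$ yield
$$h_j(z_k)+\xi_j\ge Q_k(u_k)-\Gamma\|u_k\|\ge\Psi(z_k)-D_*-\Gamma\sqrt{3LD_*}\ge\Psi(z_k)-\tau/4.$$
Lemma 5.2 now gives $|S_k|\le s$. By Lemmas 4.2 and 5.3,
$$T\le2\big(72L^4R+194L^4(\omega p)^s\ln(3L/\varepsilon)\big).$$
Since $R\le s\le(\omega p)^s$, this proves (5.3). For $\alpha=1/p$, we have $\tau\ge\eta/(3\ln p)$, and hence $s=O(\Gamma^4\eta^{-2}\ln^3p)$. □

When the initial point is far from stationary, one descent step can pay for the tolerance.

**Corollary 5.1.** *Under Assumption 1.1, let $\sigma(z_0)>0$ and $\eta:=\sigma(z_0)^2/(2L)$. After one steepest descent step, Algorithm 1, with reference values taken from $\mathscr F(z_0)$, finds an $(\varepsilon,0)$-solution within the bounds of Theorem 5.1 for this $\eta$.*

*Proof.* Choose $a$ attaining $\sigma(z_0)$, and let $v$ be the least-norm element of the convex hull defining $\sigma_a(z_0)$. Put $z':=z_0-v/L$. Smoothness gives $f^i(z')\preceq f^i(z_0)-\eta e$ for every component $i$ of $a$. Thus $\Psi(z')\le0$.

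The preceding proofs use only that the first iterate has $\Psi\le\eta$, so they apply to a run started at $z'$. All its iterates have $\Psi\le0$, and Lemma 3.1(i) completes the proof. □

## 6. Worst-Case Examples and Lower Bounds

We construct a discrete counter that must discover many random keys in succession. We realize it by strongly convex functions, using $N$ groups of functions. A second construction then forces every approximate solution to give positive weight to all $N$ groups.

The notation of this section is local. Fix integers $J\ge12$ and $b\ge3$, and put
$$B:=b-1,\quad d:=3J,\quad N:=J(2d+1),\quad T:=B^J,$$
$$\underline\lambda:=N^{-4},\quad M:=4(b+d)/\underline\lambda,\quad \theta:=\frac1{2NM^3},\quad \mu:=\frac\theta{2b}.$$
Note that $N\ge876$.

### 6.1. A counter with hidden keys

Let $\Sigma:=\{0,\dots,B\}$. Draw independent uniform keys $\kappa_1,\dots,\kappa_{2T}\in\Sigma^d$.

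A *configuration* $c\in\Sigma^N$ has $J$ levels. Level $\ell$ consists of a digit $t_\ell\in\Sigma$ and two registers in $\Sigma^d$, numbered $0$ and $1$. Register $t_\ell\bmod2$ is *current*, and the other is *spare*. Put
$$\iota_\ell:=\sum_{l\ge\ell}t_lB^{l-1}\le2T.$$
Level $\ell$ is called

- *valid* if $t_\ell=0$ or its current register equals $\kappa_{\iota_\ell}$;
- *certified* if it and all higher levels are valid;
- *ready* if it is certified, $t_\ell<B$, and either $\ell=1$ or level $\ell-1$ is certified with $t_{\ell-1}=B$.

The *target* of a ready level is the key with index $\iota_\ell+B^{\ell-1}$. For $\ell>1$, this index equals $\iota_{\ell-1}$.

To define the successor $\pi(c)$, select the highest level that is uncertified or ready.

- If it is uncertified, reset its digit to zero.
- If it is ready and its spare register differs from the target, correct the first wrong symbol.
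- If it is ready and its spare register equals the target, increase its digit by one.

If no level is selected, put $\pi(c):=c$. Thus $\pi$ changes at most one coordinate.

Let $\alpha_\ell:=t_\ell+1$ for a certified level, and $\alpha_\ell:=0$ otherwise. For a ready level, let $\beta_\ell$ be the number of positions in which the spare register agrees with the target. Otherwise let $\beta_\ell:=0$. Define
$$V(c):=-\sum_{\ell=1}^J\big(M^\ell\alpha_\ell+M^{\ell-1}\beta_\ell\big).$$

**Lemma 6.1.** *The counter has the following properties.*

(i) *If $c,c'$ agree above level $\ell$, then $|V(c)-V(c')|\le\frac12\underline\lambda M^{\ell+1}$, and $\pi(c),\pi(c')$ agree above level $\ell+1$.*

(ii) *If $\pi$ changes a coordinate of $c$ in level $\ell$, then $V(\pi(c))\le V(c)-M^{\ell-1}$.*

(iii) *If $\pi(c)=c$, then a register of $c$ equals $\kappa_T$.*

*Proof.* (i) The number $\alpha_l$ depends only on levels at least $l$. The number $\beta_l$, the eligibility of level $l$ for selection, and its prescribed move depend only on levels at least $l-1$. This proves the claim about $\pi$. It also gives $|V(c)-V(c')|\le2(b+d)M^\ell=\frac12\underline\lambda M^{\ell+1}$.

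(ii) Correcting a symbol increases $\beta_\ell$ by one and changes no other term. A reset or an increment increases $\alpha_\ell$ by one. Before either of these moves $\beta_{\ell+1}=0$, so that term cannot decrease. The terms $\alpha_l$ with $l>\ell$ and $\beta_l$ with $l>\ell+1$ are unchanged. The remaining terms change $V$ by at most $2(b+d)M^{\ell-1}$. Finally, $M-2(b+d)\ge1$.

(iii) All levels are certified and none is ready. Successively, $t_1=B,\dots,t_J=B$. Hence $\iota_J=T$, and level $J$ is valid. □

Define the *progress* $\operatorname{pr}(c)$ as the largest $\iota_\ell$ over certified levels, or zero if there is none. If $\operatorname{pr}(c)=i\ge1$, then some certified level has a nonzero digit and $\iota_\ell=i$. Its current register equals $\kappa_i$.

### 6.2. A convex realization

Give coordinate $j$ in level $\ell$ the weight $\rho_j:=M^{\ell+1}$. Equip $X:=(\mathbb R^\Sigma)^N$ with the inner product $\sum_j\rho_jx_j^\top x'_j$. Gradients and norms on $X$ refer to this inner product, while individual blocks $x_j$ carry the usual norm.

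For $x\in X$, let $c(x)$ be the configuration whose $j$th symbol is the first maximizer of $x_j(\cdot)$. For a configuration $c$, define $x^c\in X$ as follows. Set $x_j^c(c_j):=0$, and set $x_j^c(\pi_j(c)):=\theta$ if $\pi_j(c)\ne c_j$. All other entries equal $-1$.

For $u,h\in\mathbb R^\Sigma$ with $\|h\|^2\le b$, put
$$q(u;h):=\max\{\tfrac12\|u-h\|^2,\ \|u\|^2-b\}.$$
This function of $u$ is $1$-strongly convex, nonnegative, and zero at $h$. It lies between $\|u\|^2-b$ and $\|u\|^2+b$. Therefore
$$\mu|q(u;h)-q(u;h')|\le\theta.\tag{6.1}$$
With $\Lambda(t):=\max\{t,\underline\lambda t\}$, define
$$\phi_c(x):=V(c)+\sum_j\rho_j\big[\Lambda(x_j(c_j))+\mu q(x_j;x_j^c)\big],\qquad \phi:=\max_c\phi_c.$$
Let $\tilde\phi$ be the envelope of $\phi$ with parameter $\gamma:=\theta/2$. It is $\mu/2$-strongly convex, and its gradient is $2/\theta$-Lipschitz.

Each block of a subgradient of $\phi$ at $\hat x$ has the form $\nu_j\hat x_j+w_j$, with $0\le\nu_j\le2\mu$ and $\|w_j\|\le2$. If $\hat x$ is the proximal point of $x$, it follows that
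$$x_j=(1+\gamma\nu_j)\hat x_j+\gamma w_j,\qquad \|(\nabla\tilde\phi(x))_j\|\le2+2\mu\|x_j\|.\tag{6.2}$$

**Lemma 6.2.** *The following statements hold.*

(i) *$\phi(x^c)=\phi_c(x^c)=V(c)$ for every $c$.*

(ii) *Let $\hat x$ be the proximal point of $x$. If $\phi_c(\hat x)=\phi(\hat x)$ and $\operatorname{pr}(c)=i\ge1$, then a register of $c(x)$ equals $\kappa_i$.*

*Proof.* (i) Clearly $\phi_c(x^c)=V(c)$. Let $c'\ne c$, and let $\ell$ be the highest level in which they differ. Put $c'':=\pi(c)$ if $\pi$ changes a coordinate of $c$ and $c'$ has the new symbol there. Otherwise put $c'':=c$.

Let $O:=\{j:c'_j\ne c''_j\}$. For $j\in O$, we have $x_j^c(c'_j)=-1$. By Lemma 6.1(i), blocks above level $\ell+1$ contribute zero to $\phi_{c'}(x^c)$. By (6.1), every other block contributes at most $2\theta\rho_j$, and at most $(2\theta-\underline\lambda)\rho_j$ if $j\in O$.

Since $2\theta NM^{\ell+2}=M^{\ell-1}$, applying Lemma 6.1(i) to $c'$ and $c''$ gives
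$$\phi_{c'}(x^c)\le V(c'')-\tfrac12\underline\lambda\sum_{j\in O}\rho_j+M^{\ell-1}.$$
If $O$ meets level $\ell$, the right side is at most $V(c'')\le V(c)$. Otherwise $c''=\pi(c)$ differs from $c$ in level $\ell$, and Lemma 6.1(ii) gives the same bound $V(c)$.

(ii) Choose a certified level $\ell$ with $t_\ell>0$ and $\iota_\ell=i$. Replace one symbol $c_j$ of its current register by any $l\ne c_j$, obtaining $c'$. Then $\alpha_\ell$ drops from at least $2$ to $0$, and no $\alpha$ or $\beta$ term increases. Hence $V(c')\ge V(c)+2M^\ell$.

By (6.1) and Lemma 6.1(i), the $q$-terms of $\phi_c$ and $\phi_{c'}$ differ in total by at most $\theta NM^{\ell+2}\le M^\ell$. From $\phi_{c'}(\hat x)\le\phi_c(\hat x)$ we obtain
$$\Lambda(\hat x_j(c_j))-\Lambda(\hat x_j(l))\ge1/M.$$
As $\Lambda$ is increasing and $1$-Lipschitz, $\hat x_j(c_j)-\hat x_j(l)\ge1/M$. Now (6.2) gives $x_j(c_j)-x_j(l)\ge1/M-2\theta>0$. Thus $c(x)$ agrees with $c$ on this entire register. □

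**Lemma 6.3.** *Suppose that a randomized algorithm evaluates $(\tilde\phi,\nabla\tilde\phi)$ fewer than $T$ times and outputs $x$. Then $c(x)$ is a fixed point of $\pi$ with probability at most $1/4$, over the keys and the algorithm's randomness.*

*Proof.* Fix the algorithm's randomness. We may assume that it makes exactly $T-1$ queries.

For $i\le T$, define $\phi_c^{[i]}$ as above, but replace "certified" by "certified and $\iota_\ell<i$" throughout. These functions depend only on $\kappa_1,\dots,\kappa_i$, since every ready level now has a target of index at most $i$. If $\operatorname{pr}(c)<i$, then $\phi_c^{[i]}=\phi_c$.

Let $\mathscr A_i$ be the set of configurations having no certified level with $\iota_\ell=i$, in the original sense. This set also depends only on $\kappa_1,\dots,\kappa_i$. Put
$$\phi^{(i)}:=\max_{c\in\mathscr A_i}\phi_c^{[i]},\qquad \psi_i:=\max_{\operatorname{pr}(c)<i}\phi_c.$$

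Consider a simulated run in which the $i$th query $x^{(i)}$ is answered using the envelope of $\phi^{(i)}$. Let $x^{(T)}$ be its output. Then $x^{(i)}$ depends only on $\kappa_1,\dots,\kappa_{i-1}$.

By Carathéodory's theorem, the proximal optimality condition for $\phi^{(i)}$ at $x^{(i)}$ can be written using a set $\mathscr B_i\subseteq\mathscr A_i$ of at most $Nb+1$ active configurations. Choose it by a fixed rule, so that it depends only on $\kappa_1,\dots,\kappa_i$. Taking the maximum over any subfamily containing $\mathscr B_i$ preserves the proximal point. It therefore preserves the value and gradient of the envelope at $x^{(i)}$.

Let $\mathscr G$ be the event that, for every $i\le T$,

- no register of $c(x^{(i)})$ equals a key of index at least $i$;
- no register of a member of $\mathscr B_i$ equals a key of index greater than $i$.

Independence and a union bound give
$$\Pr(\mathscr G^c)\le T(Nb+2)\cdot2J\cdot2T\,b^{-d}\le4J(N+1)3^{1-J}\le\tfrac14.$$

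On $\mathscr G$, Lemma 6.2(ii) shows that every configuration active for $\phi$ at the proximal point of $x^{(i)}$ has progress below $i$. So the envelopes of $\phi$ and $\psi_i$ have the same value and gradient at $x^{(i)}$.

A member of $\mathscr B_i$ cannot have progress $i$, by the definition of $\mathscr A_i$. On $\mathscr G$, it cannot have progress greater than $i$ either. So the envelopes of $\phi^{(i)}$ and $\psi_i$ also have the same value and gradient there.

By induction, the simulated run is the true run on $\mathscr G$. Its output configuration does not contain $\kappa_T$, and Lemma 6.1(iii) completes the proof. □

We now rescale. Put
$$\bar\rho:=\Big(\sum_j\rho_j\Big)^{1/2},\qquad \zeta:=\frac\mu{6N\bar\rho},\qquad \varepsilon_*:=\frac{\zeta\theta}4.$$
Then $\varepsilon_*\le N^{-12}$ and $\ln(1/\varepsilon_*)=O(J\ln M)$. For $j\in[N]$ and $l\in\Sigma$, define
$$G_{j,l}(v):=\frac{2\zeta^2}\mu\big[\tilde\phi(x)-\rho_jx_j(l)\big],\qquad x:=v/\zeta.$$
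Each $G_{j,l}$ is $1$-strongly convex, and its gradient has Lipschitz constant $4/(\mu\theta)\le M^7$. All these functions have the same value $G_0$ at zero. By (6.2) and Proposition 2.1(i),
$$\|\nabla G_{j,l}(v)\|\le\frac1N+4\|v\|,\qquad G_{j,l}\ge G_0-\frac1{2N^2}.\tag{6.3}$$

**Lemma 6.4.** *Let $c=c(v/\zeta)$, and let $\lambda_j\ge\underline\lambda$ be weights with sum one. If $\|\sum_j\lambda_j\nabla G_{j,c_j}(v)\|\le\varepsilon_*$, then $\pi(c)=c$.*

*Proof.* Let $w\in X$ have $j$th block $\lambda_j\mathbf e_{c_j}$, where $\mathbf e_l$ is a coordinate vector. Since $\partial\Lambda(0)=[\underline\lambda,1]$, Lemma 6.2(i) gives $w\in\partial\phi(x^c)$.

Thus $\nabla\tilde\phi(\bar x)=w$ at $\bar x:=x^c+\gamma w$. Consequently, $\zeta\bar x$ minimizes $\sum_j\lambda_jG_{j,c_j}$. Proposition 2.1(i) gives $\|x-\bar x\|\le\theta/4$ for $x=v/\zeta$.

If $\pi_j(c)\ne c_j$, then $\bar x_j(\pi_j(c))-\bar x_j(c_j)\ge\theta/2$. Since $\rho_j\ge1$, we obtain $x_j(\pi_j(c))>x_j(c_j)$. This contradicts $c=c(x)$. □

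### 6.3. Forcing all weights to be positive

We use two families of quadratics $H_{j,\nu}$, indexed by $j\in[N]$ and $\nu\in\mathscr N$, each with an initial point $y_0$. They do not depend on the keys.

**Family A.** Here $\mathscr N$ is a singleton, $y\in\mathbb R^N$, and
$$H_j(y):=\tfrac12\|y-\tfrac12\mathbf e_j\|^2,\qquad y_0:=\tfrac1{2N}(1,\dots,1).$$

**Family B.** Here $y\in\mathbb R^{\{0,1\}^N}$ and
$$\mathscr N:=\Big\{\nu\in\mathbb Z^N:\ \nu_j\ge2N^5\text{ for all }j,\ \sum_j\nu_j=16N^6\Big\}.$$
Put $\mathsf p_j:=N^5/\nu_j\in[\frac1{16N},\frac12]$, and define the unit vector
$$\Phi_\nu:=\bigotimes_{j=1}^N\big(\sqrt{1-\mathsf p_j},\sqrt{\mathsf p_j}\big).$$
Its squared entries give the law of a random string $\mathbf s\in\{0,1\}^N$ with independent bits of means $\mathsf p_j$. Let $A_j$ be the projection onto the coordinates with $\mathbf s_j=1$. Then $\|A_j\Phi_\nu\|^2=\mathsf p_j$. Define
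$$H_{j,\nu}(y):=\tfrac12\|A_jy\|^2+\tfrac12\|y-\tfrac14\Phi_\nu\|^2,\qquad y_0:=\tfrac14\Phi_{(16N^5,\dots,16N^5)}.$$

In both families, all Hessians lie between $I$ and $2I$, and all gradients at $y_0$ have norm at most $\frac12$. The number $H_0:=\min_\nu H_{j,\nu}(y_0)$ is independent of $j$. At every $y$, a single $\nu$ minimizes $H_{j,\nu}(y)$ for all $j$.

**Lemma 6.5.** *Let $\eta\le1/(16N)$ for Family A, and $\eta\le10^{-3}$ for Family B. Let $\nu$ be a common minimizing index at $y$, and let $\lambda_j\ge0$ have sum one. Suppose that*
$$H_{j,\nu}(y)\le H_0+\eta+\frac1{2N^2}\quad\text{for all }j,\qquad \Big\|\sum_j\lambda_j\nabla H_{j,\nu}(y)\Big\|\le N^{-12}.$$
*Then $\lambda_j\ge\underline\lambda$ for every $j$.*

*Proof.* Let $\bar y$ minimize $\sum_j\lambda_jH_{j,\nu}$. Then $\|y-\bar y\|\le N^{-12}$.

For Family A, we have $\bar y=\lambda/2$ and $\|\nabla H_j(\bar y)\|\le1$. Hence
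$$H_j(y)-H_0\ge\tfrac18\big(\|\lambda\|^2-2\lambda_j+\tfrac1N\big)-N^{-12}\ge\tfrac14\big(\tfrac1N-\lambda_j\big)-N^{-12}.$$
The hypothesis gives $\lambda_j\ge1/(2N)\ge\underline\lambda$.

For Family B, we have $H_0=1/512$ and
$$\frac{\mathsf p_j}{16}\le2\|A_jy\|^2+2\|y-\tfrac14\Phi_\nu\|^2=4H_{j,\nu}(y)\le\frac1{64}.$$
Thus $\mathsf p_j\le\frac14$ for all $j$. Moreover,
$$4\bar y(\mathbf s)=R(\mathbf s)\Phi_\nu(\mathbf s),\qquad R(\mathbf s):=(1+\lambda^\top\mathbf s)^{-1}.$$

Suppose that $\lambda_j<N^{-4}$. Choose $k$ with $\lambda_k\ge1/N$. Since $\nu_j\ge4N^5$, the index $\nu':=\nu+\mathbf e_k-\mathbf e_j$ belongs to $\mathscr N$. Extend $\Phi$ to real indices by the same formula, and put
$$\varphi(t):=\langle4\bar y,\Phi_{\nu+tN^5(\mathbf e_k-\mathbf e_j)}\rangle,\qquad 0\le t\le N^{-5}.$$
For $u\ge2$, the curve $u\mapsto(\sqrt{1-1/u},\sqrt{1/u})$ has first and second derivatives of norm at most $1/4$ and $5/16$, respectively. Only two tensor factors vary, and $\|4\bar y\|\le1$. Hence $|\varphi''|\le1$.

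Switching bit $i$ from $0$ to $1$ changes $R$ by an amount in $[-\lambda_i,-\lambda_i/4]$. The partial derivative of $\mathbb E R$ with respect to $\mathsf p_i$ lies in the same interval. At $t=0$, the means $\mathsf p_j$ and $\mathsf p_k$ have derivatives $\mathsf p_j^2$ and $-\mathsf p_k^2$. Therefore
$$\varphi'(0)=\tfrac12\frac{d}{dt}\mathbb ER\Big|_{t=0}\ge\tfrac12\Big(\frac{\lambda_k\mathsf p_k^2}4-\lambda_j\mathsf p_j^2\Big)\ge\frac1{4096N^3}.$$
Taylor's formula gives $\varphi(N^{-5})-\varphi(0)\ge N^{-10}$. It follows that
$$\langle y,\Phi_{\nu'}-\Phi_\nu\rangle\ge\tfrac14N^{-10}-2N^{-12}>0.$$
Thus $\frac14\Phi_{\nu'}$ is closer to $y$ than $\frac14\Phi_\nu$ is, contrary to the choice of $\nu$. □

### 6.4. The lower bounds

Fix $K$ and $e$ with $m\ge2$. Consider all problems with $p$ functions and $n\le2p$ that satisfy Assumption 1.1 with $L=p^{35}$ and $\Gamma=13$. Let $\mathcal Q(p,\eta)$ be the least number of oracle calls with which a randomized algorithm can return a $(2^{-p},\eta)$-solution, with probability at least $\frac12$, on every such problem. Queries may be made at arbitrary points.

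**Theorem 6.1.** *There are absolute constants $c_0,p_0>0$ such that the following hold for $p\ge p_0$.*

(i) *If $0\le\eta\le1/p_0$, then, with $1/0:=\infty$,*
$$\mathcal Q(p,\eta)\ge2^{c_0\sqrt{\min\{p,1/\eta\}}}.$$

(ii) *If $0\le\eta\le10^{-3}$, then*
$$\mathcal Q(p,\eta)\ge p^{c_0\sqrt{\ln p/\ln\ln p}}.$$

*Proof.* Since $m\ge2$ and $K$ is closed and pointed, some vector lies outside $K\cup(-K)$. After scaling it, we obtain $\mathbf v$ with $\Omega_e(\mathbf v)\ge2$ and $\Omega_e(-\mathbf v)\ge2$.

Identify $X$ isometrically with $\mathbb R^{Nb}$. For either family in Subsection 6.3, and $\eta$ as in Lemma 6.5, define
$$f^{(j,\nu,l)}(y,v):=\big(H_{j,\nu}(y)+G_{j,l}(v)\big)e+j\mathbf v,\qquad z_0:=(y_0,0).$$
By (6.3), Assumption 1.1 holds with $L=M^7$ and $\Gamma=13$. One oracle call can be simulated by one evaluation of $(\tilde\phi,\nabla\tilde\phi)$.

Let $z=(y,v)$ be an $(\varepsilon_*,\eta)$-solution. Put $c:=c(v/\zeta)$, and choose a common minimizing index $\nu$ at $y$. We show that $\pi(c)=c$.

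For each $j$, the set $\mathscr F(z_0)$ contains $(H_0+G_0)e+j\mathbf v$. Hence some function, with first index $j'$, satisfies
$$H_{j',\nu'}(y)+G_{j',l}(v)-H_0-G_0-\eta+\Omega_e((j'-j)\mathbf v)\le0.$$
By Proposition 2.1(i), the sum of the first two terms is at least $H_0+G_0-\frac12$. The choice of $\mathbf v$ therefore forces $j'=j$. Using (6.3), we obtain
$$H_{j,\nu}(y)\le H_0+\eta+\frac1{2N^2}\quad\text{for every }j.$$

Among the functions with first index $j$, the one indexed by $(j,\nu,c_j)$ has the least value at $z$. Thus some $a\in P_z$ consists only of indices of this form. Since $\sigma_a(z)\le\varepsilon_*$, there are nonnegative weights with sum one such that
$$\Big\|\sum_j\lambda_j\nabla H_{j,\nu}(y)\Big\|\le\varepsilon_*,\qquad \Big\|\sum_j\lambda_j\nabla G_{j,c_j}(v)\Big\|\le\varepsilon_*.$$
Lemma 6.5 gives $\lambda_j\ge\underline\lambda$ for all $j$, and Lemma 6.4 gives $\pi(c)=c$.

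By Lemma 6.3, every algorithm making fewer than $(b-1)^J$ calls succeeds with probability at most $\frac14$ for some choice of the keys. It remains to choose the parameters. Functions may be repeated to bring their number to exactly $p$.

For (i), use Family A with $b=3$. Take the largest $J$ with $3N\le p$ and $16N\eta\le1$. For large $p_0$, we have $J\ge12$, and $J$ is at least a constant multiple of $\sqrt{\min\{p,1/\eta\}}$. There are $3N$ functions, $n=4N$, and $M\le N^5$. The lower bound is $2^J$.

For (ii), use Family B with $b=N^N$. Take the largest $J$ with $N^{9N}\le p$. The number of functions is at most $N(16N^6)^Nb\le p$. Also, $n=2^N+Nb\le p$ and $M\le b^2\le p$.

Maximality of $J$ gives $\ln p\le36N\ln N$. Hence
$$(b-1)^J\ge b^{J/2}\ge p^{J/72},\qquad J\ge\sqrt{N/7},\qquad N\ge\frac{\ln p}{36\ln\ln p}.$$

In both cases $M^7\le p^{35}$. Moreover, $\ln(1/\varepsilon_*)=O(\sqrt p\ln p)$, so $2^{-p}\le\varepsilon_*$ for large $p$. This proves both statements. □

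**Corollary 6.1.** *Let $m\ge2$. For each fixed $\eta\in(0,10^{-3}]$, as $p\to\infty$,*
$$p^{\Omega(\sqrt{\ln p/\ln\ln p})}\le\mathcal Q(p,\eta)\le p^{O(\ln^3p)},$$
*whereas*
$$2^{\Omega(\sqrt p)}\le\mathcal Q(p,0)\le2^{O(p\ln p)}.$$

*Proof.* The lower bounds are Theorem 6.1. The first upper bound follows from Theorem 5.1 with $\alpha=1/p$, stopping the run at the stated budget. For the second, set all shifts equal to zero. Then $\Psi(z_k)\le0$ throughout, and (5.2) applies. □

The bound for $\eta=0$ covers every monotone first-order method. It also covers every non-monotone first-order method that maintains $\mathscr F(z_k)\preceq^l\mathscr F(z_0)$, including Algorithm 1 with equal shifts. The shifts are therefore essential to (5.3).

## 7. Conclusion

For strongly convex set optimization with at least two criteria, we determined the type of growth of the first-order oracle complexity in the number $p$ of functions. On the class of Subsection 6.4, it is exponential in a power of $p$ when the initial image must be dominated exactly. For any small fixed tolerance, it is quasi-polynomial and not polynomial. A BFGS method with randomly shifted reference values attains a quasi-polynomial bound.

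The results have limitations. The exponents in the upper and lower bounds do not match. The estimate (5.3) improves on (5.2) only when the initial image has very many minimal elements, and we make no claim about numerical performance. We count oracle calls, so the exact convex subproblem in Step 4 and the search through $P_{z_k}$ in the presence of ties are not charged. The hard instances have Lipschitz Jacobians but need not be twice differentiable, and their condition numbers grow polynomially with $p$. We have not determined whether the quasi-polynomial lower bound persists for bounded condition numbers.
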